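# Sampling with Uniform and Masking Diffusion Models: Guarantees Beyond Total Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the score entropy loss is controlled, existing adaptive guarantees for discrete diffusion charge for all the dependence in the data. They are therefore linear in the dimension $d$ even if each token interacts with just one other token. We give a sampler for both uniform and masking diffusion that avoids this charge.

The sampler takes graphs of maximum degree $R$ on the coordinates and uses $\widetilde O(R+1)$ score evaluations. Its discretization error in Kullback–Leibler (KL) divergence involves only non-adjacent pairs. For any choice of graphs, we recover the known rates in terms of total, dual total and (for masking) effective total correlation. With nearest-position graphs, the number of steps becomes polylogarithmic in $d/\varepsilon$ for mixing hidden Markov models and high-temperature lattice fields. On a simple target, we prove that the standard factorized sampler needs $\Omega(\sqrt{d/\varepsilon})$ steps under every schedule, while ours needs $O(\log(d/\varepsilon))$.

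Each step denoises a random independent set and then adds correlated noise. An identity for the independence polynomial shows that these two operations together preserve the forward marginals, so no new assumption on the score estimator is needed.

## 1 Introduction

A discrete diffusion model generates $d$ tokens from a vocabulary of size $S$ by reversing a coordinatewise noising process. The common choices are uniform noise and masking. Many tokens can be updated after one evaluation of the learned score, but tokens updated together are drawn independently. The dependence lost in this way determines how many evaluations are needed.

Dmitriev, Huang and Wei (2026a) analyzed this tradeoff assuming only a bound on the score entropy loss of Lou et al. (2024). Their Theorem 1 gives KL error $\varepsilon$ in $\widetilde O(d/\varepsilon)$ steps for uniform noise. Their Theorem 3 gives $\widetilde O(\mathcal D/\varepsilon)$ steps for masking. Here $\mathcal D$ is the effective total correlation, which is at most the total correlation $\mathcal C$ and the dual total correlation $\mathcal B$. We strengthen both guarantees under the same assumption.

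### 1.1 Sampling efficiency and local dependence

For uniform noise, Dmitriev et al. (2026b) and Chen and Wang (2026) have since obtained $\widetilde O(\mathcal B/\varepsilon)$ steps. Related bounds for masking appear in Li and Cai (2025), Chen et al. (2025) and Zhao and Cai (2026). Wainwright (2026a,b) and Secchi and Zanella (2026) study optimal time schedules.

These results are strongest when the dependence comes from a few global variables. Sequences and images also have local dependence, which adds up over positions and typically makes $\mathcal B$, $\mathcal C$ and $\mathcal D$ of order $d$.

For masking, one remedy is to reveal well-separated positions together (Luxembourg et al., 2025). Wen et al. (2026) determine the resulting depth for several models, given exact conditionals or accuracy on the visited contexts. Sheriff (2026) works under a conditional mixing condition. Kawata et al. (2026) treat hidden forests with a uniformly accurate oracle.

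The difficulty is that spaced updates change the law of the states shown to the network; see Kim et al. (2026) on such mismatch. For example, the pattern revealing exactly the even positions has probability at most $2^{-d}$ at every noise level. A small score entropy loss says almost nothing about predictions there. Uniform diffusion adds a second obstacle, because the sampler cannot see which tokens are noise. This leads to our question:

> *Can a sampler keep dependent tokens apart while querying the score only on the distributions it was trained on?*

### 1.2 Our contributions

- **A bound that omits local dependence.** For both noising processes, one sampler has a discretization error that ignores all pairs joined in prescribed graphs (Theorem 1). Up to constants, its bound is never worse than the rates in terms of $\mathcal B$, $\mathcal C$ and $\mathcal D$, even if the graphs are chosen badly (Theorem 2).
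- **Polylogarithmic complexity.** Mixing hidden Markov models and high-temperature lattice fields need $\operatorname{polylog}(dS/\varepsilon)$ steps (Proposition 1). To our knowledge, no such guarantee was known for uniform diffusion under the score entropy assumption alone.
- **An exponential separation.** No schedule gives the standard factorized sampler the same gain, even with exact scores (Theorem 3). This lower bound concerns the output distribution.

| Work | Noise | Steps in general | Resulting bound for lattice fields |
|---|---|---|---|
| Dmitriev et al. (2026a), Theorem 1 | Uniform | $d/\varepsilon$ | $d/\varepsilon$ |
| Dmitriev et al. (2026b); Chen and Wang (2026) | Uniform | $\mathcal B/\varepsilon$ | $d/\varepsilon$ |
| **This paper** | Uniform | $1+R_\varepsilon$, with $R_\varepsilon\lesssim\min(\mathcal B,\mathcal C)/\varepsilon$ | polylogarithmic |
| Dmitriev et al. (2026a), Theorem 3 | Masking | $\mathcal D/\varepsilon$ | $d/\varepsilon$ |
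| **This paper** | Masking | $1+R_\varepsilon$, with $R_\varepsilon\lesssim\mathcal D/\varepsilon$ | polylogarithmic |

*Table 1. Logarithmic factors are omitted. The quantity $R_\varepsilon$ is defined in Corollary 1.*

Several ingredients are borrowed. Updating a random independent set is familiar from distributed Gibbs sampling (Feng et al., 2017). Our set follows a tilt of the measure of Shearer (1985); see also Scott and Sokal (2005). The added noise is built from heaps of pieces (Viennot, 1986), written as the stable set sequences of Kolipaka and Szegedy (2011). The new point is that these two random objects cancel each other's effect on an unobserved noise pattern.

### 1.3 Notation

Throughout, $S\ge2$ and $Z\sim q$ is the data vector in $[S]^d$. We write $x_A$ for a subvector, $x_{-i}$ for all coordinates except $i$, and $x\odot_i b$ for $x$ with coordinate $i$ set to $b$. Entropy and mutual information are $\mathcal H$ and $\mathrm I$, in nats, and

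$$\mathcal C(Z)=\sum_i\mathcal H(Z_i)-\mathcal H(Z),\qquad \mathcal B(Z)=\mathcal H(Z)-\sum_i\mathcal H(Z_i\mid Z_{-i}).$$

A set $A\sim\mathrm{Ber}(s)$ contains each element of $[d]$ independently with probability $s$. In a graph, $\mathcal N[I]$ is the set $I$ together with its neighbors. A *stable* set, also called an independent set, is one containing no edge. A sum over $(i,j)\notin G$ runs over ordered pairs of distinct non-adjacent vertices. The symbol $\lesssim$ hides absolute constants.

## 2 Preliminaries

### 2.1 The noising processes

Let $\nu$ be a distribution on an alphabet $\mathcal V\supseteq[S]$. The forward process redraws each coordinate from $\nu$ at rate one. We consider two cases:

- **Uniform noise:** $\mathcal V=[S]$ and $\nu$ is uniform.
- **Masking:** $\mathcal V=[S]\cup\{\mathrm{MASK}\}$ and $\nu=\delta_{\mathrm{MASK}}$.

At time $t$, a coordinate is untouched with probability $p=e^{-t}$, which we call the *signal level*. Let $q_t$ be the law at time $t$. For masking, the effective total correlation of Dmitriev et al. (2026a) is

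$$\mathcal D=\int_0^\infty\min(1,t)\,\mathcal I(t)\,dt,\qquad \mathcal I(t)=\sum_{i\ne j}\mathrm I(X_i;X_j\mid X_{[d]\setminus\{i,j\}}),\quad X\sim q_t.$$

### 2.2 Score estimation

The score is $s_t(y,x)=q_t(y)/q_t(x)$. The reverse process changes coordinate $i$ to $b\ne x_i$ at rate

$$r_i(b\mid x)=\nu(x_i)\,s_t(x\odot_i b,x).$$

An estimate $\widehat s_t$ defines rates $\widehat r_i$ in the same way. One evaluation at $(t,x)$ returns all of them. For nonnegative vectors, let $\mathsf d(r,r')=\sum_b\big(r_b\log(r_b/r'_b)-r_b+r'_b\big)$. The score entropy loss is

$$\mathcal L_{\rm SE}(t)=\mathbb E_{x\sim q_t}\sum_i\mathsf d\big(r_i(\cdot\mid x),\widehat r_i(\cdot\mid x)\big).$$

Our only assumption is Assumption 1 of Dmitriev et al. (2026a), written in forward time.

**Assumption 1.** On the sampler's grid $\tau_0>\dots>\tau_N$,

$$\sum_{k=0}^{N-1}(\tau_k-\tau_{k+1})\,\mathcal L_{\rm SE}(\tau_k)\le\varepsilon_{\rm score}.$$

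### 2.3 The sampling algorithm

**The grid.** Fix $\varepsilon\in(0,1]$ and an integer $R\ge0$. Set

$$\kappa=\frac1{300(R+1)},\qquad L=\log\frac{4d^2\log S}{\varepsilon^3},\qquad e^{\tau_k}-1=\frac{d\log S}{\varepsilon}(1-\kappa)^k .$$

Let $N$ be the first index with $e^{\tau_N}-1\le\varepsilon^2/(4d)$. Then $L\ge1$ and $N\le301(R+1)L$. Define

$$p_k=e^{-\tau_k},\qquad \beta_k=\frac{1-p_k}2,\qquad \theta_k=\frac1{1+\beta_k},\qquad \mu_k=2\kappa\beta_k .$$

These choices give

$$p_{k+1}=\frac{p_k}{1-\mu_k},\qquad \mu_k\le\tau_k-\tau_{k+1}.\tag{1}$$

When step $k$ is understood, we drop the index. We write $X$ and $Y$ for the forward process at signal levels $p$ and $p/\theta$, respectively. Thus $X$ agrees with the cleaner vector $Y$ on a hidden set $A\sim\mathrm{Ber}(\theta)$ and is fresh noise elsewhere.

**Choosing the coordinates.** A step tries to copy $Y_i$ into the state for $i$ in a set $\Delta$, and then adds fresh noise on a set $\Gamma$. The hidden set becomes $(A\cup\Delta)\setminus\Gamma$. The next lemma is the core of the paper.

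**Lemma 1.** *Let $G$ have maximum degree at most $R$. Let $\theta\in[2/3,1)$ and $\mu=2\kappa(1-\theta)/\theta$. There are independent random sets $\Delta,\Gamma\subseteq[d]$ with the following properties.*

1. *$\Delta$ is stable in $G$, and $\mathbb P(j\in\Delta\mid\Delta\setminus\{j\})\le4\kappa$ for every $j$.*
2. *If $A\sim\mathrm{Ber}(\theta)$ is independent of $(\Delta,\Gamma)$, then $(A\cup\Delta)\setminus\Gamma\sim\mathrm{Ber}\big(\theta/(1-\mu)\big)$.*
3. *Both sets can be sampled exactly in $O(d(R+1))$ expected operations.*

A single edge shows why $\Gamma$ is needed. Its endpoints are never in $\Delta$ together, so their memberships in $A\cup\Delta$ are negatively correlated. Occasionally adding noise to both endpoints restores independence.

**Denoising one coordinate.** Fix $x$ and $i$. For a vector $r=(r_b)_{b\ne x_i}$, let $\omega(r)=\nu(x_i)+\sum_b r_b$, and define the compact convex set

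$$\mathcal K=\big\{r\ge0:\ \omega(r)\le1/(2\beta),\ \ r_b\ge2\beta\nu(b)\omega(r)\text{ for all }b\ne x_i\big\}.$$

It contains the point $r_b=\nu(b)$. For $r\in\mathcal K$, put

$$P_r(b)=\beta\big(r_b-(1-\theta)\nu(b)\omega(r)\big)\quad(b\ne x_i),\qquad P_r(x_i)=1-\sum_{b\ne x_i}P_r(b).$$

Let $\widetilde r$ minimize $\mathsf d(\cdot,\widehat r_i(\cdot\mid x))$ over $\mathcal K$, and set $\widehat P_i(\cdot\mid x)=P_{\widetilde r}$.

**Lemma 2.** *Each $\widehat P_i(\cdot\mid x)$ is a probability distribution. For every $x$ in the support of $X$,*

$$\mathsf{KL}\big(\mathrm{Law}(Y_i\mid X=x)\,\|\,\widehat P_i(\cdot\mid x)\big)\le6\beta\,\mathsf d\big(r_i(\cdot\mid x),\widehat r_i(\cdot\mid x)\big).$$

Both lemmas are proved in Appendix D.

> **Algorithm 1 (denoise and renoise).**
>
> **Input:** graphs $\mathbf G=(G_0,\dots,G_{N-1})$ on $[d]$ of maximum degree at most $R$.
>
> Draw $x\sim\big(p_0\mathrm{Unif}([S])+(1-p_0)\nu\big)^{\otimes d}$. For $k=0,\dots,N-1$:
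>
> 1. Draw $(\Delta,\Gamma)$ from Lemma 1 with $(G_k,\theta_k)$.
> 2. Evaluate $\widehat s_{\tau_k}$ at $x$. Simultaneously for $i\in\Delta$, replace $x_i$ by an independent draw from $\widehat P_i(\cdot\mid x)$.
> 3. For $i\in\Gamma$, replace $x_i$ by an independent draw from $\nu$.
>
> **Output:** $x$, with any remaining MASK replaced by the token $1$.

## 3 Main results

### 3.1 A guarantee that omits local dependence

At step $k$, assign to each pair $i\ne j$ the weight

$$w^k_{ij}=\int_0^{4\kappa}\mathbb E_{\Xi\sim\mathrm{Ber}(s)}\,\mathrm I\big(Y_i;Y_j\mid X,Y_{\Xi\setminus\{i,j\}}\big)\,ds\ \ge0 .$$

The *residual correlation* is the total weight that the graphs fail to cover:

$$\mathcal D_R(q;\mathbf G)=\sum_{k=0}^{N-1}\ \sum_{(i,j)\notin G_k}w^k_{ij}.$$

It also depends on the noise and on the grid fixed above.

**Theorem 1.** *Let $q$ be any distribution on $[S]^d$, with either uniform noise or masking. Under Assumption 1, Algorithm 1 uses $N\le301(R+1)L$ score evaluations and satisfies*

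$$\mathsf{KL}(q\,\|\,p_{\rm output})\le16\,\varepsilon_{\rm score}+3\varepsilon+\frac{\mathcal D_R(q;\mathbf G)}{R+1}.$$

The score error enters with an absolute constant, and the estimator need not be bounded or smooth. The comparison is with $q$ itself, not with a noised version of it. A larger budget $R$ helps twice: it shortens the steps, and it lets the graphs cover more pairs.

*Proof sketch.* Suppose step 2 drew $Y_\Delta$ from its true joint posterior. By Lemma 1(2), the state would then move exactly from $q_{\tau_k}$ to $q_{\tau_{k+1}}$. We compare Algorithm 1 with this ideal chain instead of the reverse diffusion. All score errors are then averaged under the training distributions, where Lemma 2 and Assumption 1 control them. What remains is the conditional total correlation of $Y_\Delta$. Since $\Delta$ is stable, only non-adjacent pairs contribute to its bound. Appendix C.1 has the full proof.

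The next theorem shows that the graphs cannot hurt. It is proved in Appendix C.2.

**Theorem 2.** *For all $q$, $R$ and $\mathbf G$, and for both noising processes,*

$$\mathcal D_R(q;\mathbf G)\lesssim\min\{\mathcal B(Z),\mathcal C(Z)\}.$$

*For masking, $\mathcal D_R(q;\mathbf G)\le200\,\mathcal D$.*

**Corollary 1.** *Let $R_\varepsilon$ be the least $R$ for which some $\mathbf G$ has $\mathcal D_R(q;\mathbf G)\le(R+1)\varepsilon$. With these graphs, under Assumption 1, $O((1+R_\varepsilon)L)$ steps give*

$$\mathsf{KL}(q\,\|\,p_{\rm output})\le16\,\varepsilon_{\rm score}+4\varepsilon.$$

*Moreover, $R_\varepsilon\lesssim\min\{d,\ \mathcal B/\varepsilon,\ \mathcal C/\varepsilon\}$, and $R_\varepsilon\lesssim\mathcal D/\varepsilon$ for masking.*

*Proof.* Combine Theorems 1 and 2. For the bound by $d$, use complete graphs, whose residual correlation is zero. ∎

In the following examples, the graph simply joins positions that are close to each other. Precise statements are in Appendix A.

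- **Lattice fields.** A high-temperature Markov random field on a box in $\mathbb Z^n$ needs $O(L^{n+1})$ steps.
- **Hidden Markov models.** If all hidden transition probabilities are at least $\gamma$, then $O(L^2/\gamma)$ steps suffice, whatever the emissions.
- **Power-law dependence.** If conditional mutual information decays like $|i-j|^{-\alpha}$ with $\alpha>1$, then $\widetilde O((d/\varepsilon)^{1/\alpha})$ steps suffice.

### 3.2 A lower bound for the factorized sampler

The *factorized sampler* replaces each reverse transition by the product of its exact one-coordinate marginals. It uses any levels $0<p_0<\dots<p_N=1$ and starts from the initial law of Algorithm 1. For masking, it is Algorithm 1 of Dmitriev et al. (2026a) with exact scores.

**Theorem 3.** *Let $d$ be even, and let $q$ on $\{\pm1\}^d$ consist of $d/2$ independent pairs, each with law $(1+z_1z_2/2)/4$. For both noising processes and every schedule, the factorized sampler satisfies*

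$$\mathsf{KL}(q\,\|\,p_{\rm output})\ge\frac{d}{30(N+1)^2}.$$

*With exact scores, Algorithm 1 reaches error $3\varepsilon$ on this target in $O(\log(d/\varepsilon))$ steps.*

*Proof sketch.* Each factorized step loses some correlation within a pair, of the order of the squared step size. Later steps cannot erase these losses. The final correlation is therefore too small by $\Omega(1/N)$ in each of the $d/2$ pairs. See Appendix C.3.

## 4 Discussion

Under the score entropy assumption, total dependence can overstate the cost of sampling by an exponential factor. That assumption constrains the marginal law of each query and leaves the coupling between queries free. Algorithm 1 uses this freedom to keep dependent coordinates apart.

The improvement requires graphs that cover most of the dependence. Positions supply such graphs for the sequence and lattice models above, but we do not show how to learn them when the geometry is unknown. We have also not optimized the constants or the time grid. Combining our sampler with the optimized schedules of Wainwright (2026a,b) is a natural next step.

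## A Examples of local dependence

Let $c_{ij}$ be the supremum of $\mathrm I(Z_i;Z_j\mid O)$ over all $O=(O_1,\dots,O_d)$ obtained by passing the coordinates of $Z$ through independent finite-output channels.

**Proposition 1.** *For either noising process, under Assumption 1, Algorithm 1 reaches error $16\varepsilon_{\rm score}+4\varepsilon$ in the following numbers of steps.*

1. *Suppose $q(z)\propto\exp\big(\sum_i\phi_i(z_i)+\sum_{i\sim j}\phi_{ij}(z_i,z_j)\big)$ on a box in $\mathbb Z^n$, with $|\phi_{ij}|\le J$ and $\gamma:=2n\tanh J<1$. Then $N=O_{n,\gamma}(L^{n+1})$.*
2. *Suppose $q$ is a finite-state hidden Markov model whose hidden transition probabilities are all at least $\gamma>0$. Then $N=O(L^2/\gamma)$.*
3. *Suppose $c_{ij}\le|i-j|^{-\alpha}$ with $\alpha>1$. Then $N=O_\alpha\big(L(dL/\varepsilon)^{1/\alpha}\big)$.*

*Proof.* For fixed $\Xi$, the observation $O=(X,Y_{\Xi\setminus\{i,j\}})$ has the form above. Given $O$, the variables $Y_i,Y_j$ arise from $Z_i,Z_j$ through independent channels. Data processing therefore gives $w^k_{ij}\le4\kappa c_{ij}$.

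Let every $G_k$ be the graph $G$ joining positions at distance at most $\rho$. Then

$$\mathcal D_R(q;\mathbf G)\le5L\sum_{(i,j)\notin G}c_{ij}.\tag{2}$$

The KL contraction coefficient of a channel is at most its total variation contraction coefficient (Cohen et al., 1993). Hence $c_{ij}\le\delta\log S$ if, for every observation $o$, the laws of $Z_j$ given $(O=o,Z_i=z)$ are pairwise within total variation $\delta$ as $z$ varies.

*Part 1.* Conditioning on $O$ changes only the fields $\phi_i$. Changing one neighbor tilts a single-site conditional law by the exponential of a function with oscillation at most $4J$. This moves the law by at most $\tanh J$ in total variation.

The Dobrushin matrix $M$ is thus supported on lattice edges and has row sums at most $\gamma$. Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20) gives

$$\delta\le\sum_{m\ge0}(M^m)_{ji}\le\frac{\gamma^{\operatorname{dist}(i,j)}}{1-\gamma}.$$

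Since $d^2\log S\le\varepsilon e^L$, some $\rho=O_\gamma(L)$ makes (2) at most $\varepsilon$. Take $R=(2\rho+1)^n$.

*Part 2.* Given $O$, the hidden chain is still Markov. For some $g\ge0$ depending on the position and on $O$, its transition probabilities are

$$\frac{P(h,h')g(h')}{\sum_{h''}P(h,h'')g(h'')}\ge\gamma\,\frac{g(h')}{\sum_{h''}g(h'')}.$$

Each transition contracts total variation by $1-\gamma$, so $\delta\le(1-\gamma)^{|i-j|}$. With $\rho=\lceil4L/\gamma\rceil$ and $R=2\rho$, the bound (2) is at most $5Le^{-3L}\varepsilon\le\varepsilon$.

*Part 3.* With $R=2\rho$, (2) gives $\mathcal D_R/(R+1)=O_\alpha(Ld\rho^{-\alpha})$. Choose $\rho$ of order $(dL/\varepsilon)^{1/\alpha}$.

In each case, Theorem 1 finishes the proof. ∎

## B Technical preparations

### B.1 Information as a function of the noise level

Taylor's formula gives, for nonnegative vectors and with $0/0=0$,

$$\mathsf d(r,r')=\int_0^1(1-s)\sum_b\frac{(r_b-r'_b)^2}{r'_b+s(r_b-r'_b)}\,ds .\tag{3}$$

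For probability vectors, $\mathsf d$ is the KL divergence.

Index the forward process by the log-odds $\ell=\log\frac p{1-p}$, and write it as $X(\ell)$. Then $X(\infty)=Z$, and $X(-\infty)$ is pure noise. The next lemma is in the spirit of the $\chi^2$ criterion for less noisy channels of Makur and Polyanskiy (2018).

**Lemma 3.** *Suppose the noise applied to coordinate $j$ is independent of $(Z,U,O)$. Then $f(\ell)=\mathrm I(X_j(\ell);U\mid O)$ is nondecreasing. If $[u,u']$ and $[v,v']$ are nondegenerate subintervals of an interval of length $\Lambda$, then*

$$\frac{f(u')-f(u)}{u'-u}\le e^{6\Lambda}\,\frac{f(v')-f(v)}{v'-v}.$$

*Proof.* Let $m_1=\mathrm{Law}(Z_j\mid U,O)$ and $m_0=\mathrm{Law}(Z_j\mid O)$. Then

$$f(\ell)=\mathbb E\,\mathsf{KL}\big(pm_1+(1-p)\nu\,\|\,pm_0+(1-p)\nu\big).$$

By (3), $f$ is a nonnegative mixture of functions

$$g(\ell)=p^2/\pi,\qquad \pi=pm+(1-p)n,\qquad m>0,\ n\ge0,$$

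with mixing weights that do not depend on $\ell$. Using $dp/d\ell=p(1-p)$, we get

$$g'(\ell)=\frac{p^2(1-p)(\pi+n)}{\pi^2}>0.$$

The logarithms of $p$, $1-p$, $\pi$ and $\pi+n$ are all $1$-Lipschitz in $\ell$, so $\log g'$ is $6$-Lipschitz. Both claims thus hold for each $g$, and hence for the mixture. ∎

### B.2 The independence polynomial

Let $G$ have maximum degree at most $R$. For $U\subseteq[d]$ and weights $a=(a_i)$, write $a^I=\prod_{i\in I}a_i$ and

$$\Phi_U(a)=\sum_{I\subseteq U\text{ stable}}(-1)^{|I|}a^I.$$

A scalar argument means constant weights. For any vector $y$, expanding the products $\prod_i(y_ia_i-a_i)$ gives

$$\sum_{I\subseteq U\text{ stable}}y^Ia^I\,\Phi_{U\setminus\mathcal N[I]}(a)=\Phi_U\big((1-y)a\big).\tag{4}$$

A *chain from $J$ in $U$* is a finite, possibly empty, sequence $\sigma=(I_1,\dots,I_m)$ of nonempty stable subsets of $U$ with $I_1\subseteq J$ and $I_{l+1}\subseteq\mathcal N[I_l]$. Its size is $|\sigma|=\sum_l|I_l|$, its weight is $a^\sigma=\prod_l a^{I_l}$, and its support is $\bigcup_l I_l$. A *pyramid* is a nonempty chain with $|I_1|=1$.

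The following facts are classical (Shearer, 1985; Viennot, 1986; Kolipaka and Szegedy, 2011). We prove them in the range we need, using a branching process as in Moser and Tardos (2010).

**Lemma 4.** *Let $a\in[0,3\kappa]^d$ and $\mu\in[0,3\kappa]$. For all $U,J\subseteq[d]$, we have $\Phi_U(a)>0$ and*

$$\frac{\Phi_{U\setminus J}(a)}{\Phi_U(a)}=\sum_{\sigma\text{ from }J\text{ in }U}a^\sigma\le(1-6\kappa)^{-|J|},\tag{5}$$

$$-\log\Phi_U(\mu)=\sum_{\sigma\text{ pyramid in }U}\frac{\mu^{|\sigma|}}{|\sigma|}.\tag{6}$$

*Proof.* Note that $(1-6\kappa)^{R+1}\ge1/2$.

*Positivity.* We show by induction on $|U|$ that $\Phi_U\ge(1-6\kappa)\Phi_{U\setminus\{i\}}>0$ for $i\in U$. We have

$$\Phi_U=\Phi_{U\setminus\{i\}}-a_i\Phi_{U\setminus\mathcal N[i]},$$

and the induction hypothesis gives $\Phi_{U\setminus\mathcal N[i]}\le2\Phi_{U\setminus\{i\}}$. This proves the claim. It also bounds the ratio in (5) by $(1-6\kappa)^{-|J|}$.

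*The branching process.* Start from $J$. Form $I_1$ by including each vertex of $J$ independently with probability $6\kappa$. Form $I_{l+1}$ from $\mathcal N[I_l]$ in the same way, and stop at the first empty set. The expected generation size shrinks by a factor of at most $6\kappa(R+1)=1/50$, so the process dies out.

Let $B_J(\sigma)$ be the probability that it produces exactly the chain $\sigma$. Then

$$B_J(\sigma)\ge(6\kappa)^{|\sigma|}(1-6\kappa)^{|J|+(R+1)|\sigma|}\ge(3\kappa)^{|\sigma|}(1-6\kappa)^{|J|}.\tag{7}$$

*The expansion.* Let $F(J)=\Phi_{U\setminus J}/\Phi_U$. Taking $y=\mathbf 1_J$ in (4) gives

$$F(J)=1+\sum_{\emptyset\ne I\subseteq J\cap U\text{ stable}}a^IF(\mathcal N[I]).$$

Iterate this $m$ times. The remainder is the sum of $a^\sigma F(\mathcal N[I_m])$ over chains with $m$ sets. By (7) and the bound on $F$, each term is at most

$$(1-6\kappa)^{-|J|}\cdot B_J(\sigma)(1-6\kappa)^{-|\mathcal N[I_m]|}.$$

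The expression after the dot is the probability that the first $m$ generations equal $\sigma$. So the remainder is at most a constant times the probability of surviving $m$ generations, which tends to zero. This proves (5).

Finally, (5) gives

$$-s\frac{d}{ds}\log\Phi_U(s)=\sum_{i\in U}s\,\frac{\Phi_{U\setminus\mathcal N[i]}(s)}{\Phi_U(s)}=\sum_{\sigma\text{ pyramid in }U}s^{|\sigma|}.$$

Dividing by $s$ and integrating over $[0,\mu]$ proves (6). ∎

## C Proofs of results in Section 3

### C.1 Proof of Theorem 1

Let $\rho_k$ be the law of the state before step $k$, and let $E_k=\mathsf{KL}(q_{\tau_k}\|\rho_k)$.

**Step 1: initialization.** The laws $q_{\tau_0}$ and $\rho_0$ arise from $q$ and $\mathrm{Unif}([S]^d)$ by keeping a $\mathrm{Ber}(p_0)$ set of coordinates and redrawing the rest from $\nu$. Convexity of KL gives $E_0\le p_0d\log S\le\varepsilon$.

**Step 2: the ideal step is exact.** Start from $X\sim q_{\tau_k}$. Replace $X_\Delta$ by a draw from $\mathrm{Law}(Y_\Delta\mid X)$, and then redraw the coordinates in $\Gamma$ from $\nu$. We may take the posterior draw to be $Y_\Delta$ itself.

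The result equals $Y$ on $(A\cup\Delta)\setminus\Gamma$ and is independent noise elsewhere. This set is independent of $Y$, and by Lemma 1 it has law $\mathrm{Ber}(\theta/(1-\mu))$. The result therefore has the forward law at signal level

$$\frac{p_k}{\theta}\cdot\frac{\theta}{1-\mu}=p_{k+1}.$$

The chain rule and data processing now give

$$E_{k+1}\le E_k+\mathbb E\,\mathsf{KL}\Big(\mathrm{Law}(Y_\Delta\mid X)\,\Big\|\,\bigotimes_{i\in\Delta}\widehat P_i(\cdot\mid X)\Big).$$

We split the last term into prediction and factorization errors, as in Li and Cai (2025) and Ben-Hamu et al. (2025). Since $\Delta$ is independent of $(X,Y)$, the term equals

$$\sum_i\mathbb P(i\in\Delta)\,\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(Y_i\mid X)\,\|\,\widehat P_i(\cdot\mid X)\big)+\mathbb E_\Delta\sum_{i\in\Delta}\mathrm I\big(Y_i;Y_{\Delta\cap[i-1]}\mid X\big).\tag{8}$$

**Step 3: prediction error.** By Lemmas 1 and 2 and by (1), the first sum in (8) is at most

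$$24\kappa\beta_k\,\mathcal L_{\rm SE}(\tau_k)=12\mu_k\,\mathcal L_{\rm SE}(\tau_k)\le12(\tau_k-\tau_{k+1})\,\mathcal L_{\rm SE}(\tau_k).$$

**Step 4: factorization error.** Condition on $i\in\Delta$. No neighbor of $i$ lies in $\Delta$. Every other vertex lies in $\Delta$ with conditional probability at most $4\kappa$, whatever the status of the rest. Exposing vertices one at a time, we can therefore couple $\Delta\setminus\{i\}$ inside $\Xi\setminus\mathcal N[i]$, where $\Xi\sim\mathrm{Ber}(4\kappa)$.

The set function $T\mapsto\mathrm I(Y_i;Y_T\mid X)$ is increasing. Hence the second sum in (8) is at most $4\kappa\sum_i h_i(4\kappa)$, where

$$h_i(s)=\mathbb E_{\Xi\sim\mathrm{Ber}(s)}\,\mathrm I\big(Y_i;Y_{\Xi\setminus\mathcal N[i]}\mid X\big).$$

We have $h_i(0)=0$. Differentiating in each inclusion probability gives

$$h_i'(s)=\sum_{j\notin\mathcal N[i]}\mathbb E_{\Xi\sim\mathrm{Ber}(s)}\,\mathrm I\big(Y_i;Y_j\mid X,Y_{\Xi\setminus(\mathcal N[i]\cup\{j\})}\big).$$

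The $j$th term is the expectation in the definition of $w^k_{ij}$, conditioned on $\Xi$ containing no neighbor of $i$. For $s\le4\kappa$, this event has probability at least $1-4\kappa R\ge4/5$. Mutual information is nonnegative, so

$$h_i(4\kappa)\le\tfrac54\sum_{j\notin\mathcal N[i]}w^k_{ij}.$$

Summing over all steps yields

$$E_N\le\varepsilon+12\varepsilon_{\rm score}+5\kappa\,\mathcal D_R(q;\mathbf G).\tag{9}$$

**Step 5: removing the remaining noise.** Let $\eta=1-p_N^d\le\varepsilon^2/4$. Then $q_{\tau_N}=(1-\eta)q+\eta q'$ for some distribution $q'$. The mutual information between the mixture label and the sample is at most the binary entropy of $\eta$, which is at most $2\sqrt\eta\le\varepsilon$. Thus

$$E_N\ge(1-\eta)\,\mathsf{KL}(q\|\rho_N)+\eta\,\mathsf{KL}(q'\|\rho_N)-\varepsilon\ge\tfrac34\,\mathsf{KL}(q\|\rho_N)-\varepsilon.$$

Replacing MASK by $1$ leaves $q$ unchanged and cannot increase the divergence. So $\mathsf{KL}(q\|p_{\rm output})\le\frac43(E_N+\varepsilon)$, and (9) gives the theorem. ∎

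### C.2 Proof of Theorem 2

The weights are nonnegative, so it suffices to bound $\sum_k\sum_{i\ne j}w^k_{ij}$.

Let $c=\log2$, and let $\ell_k$ be the log-odds of $p_k$, extending the grid beyond $N$. The $\ell_k$ have constant spacing $-\log(1-\kappa)$, so

$$200\kappa\le\ell_{k+200}-\ell_k\le c.$$

Also $Y=X(\ell_k^*)$, where $\ell_k^*-\ell_k=\log\frac{3-p_k}{2-p_k}\le c$.

For $u\le u'$ and $v\le v'$, define

$$T_i\big([u,u'],[v,v']\big)=\mathrm I\big(X_i(u');X_{-i}(v')\mid X_i(u),X_{-i}(v)\big)\ge0.$$

By the Markov property, $T_i$ is the rectangular increment of $(u,v)\mapsto\mathrm I(X_i(u);X_{-i}(v))$. It is therefore additive and monotone in each of its two intervals.

**Step 1: reduction to forward marginals.** Differentiating as in Step 4 above, we have

$$\sum_{j\ne i}w^k_{ij}=\mathbb E_{\Xi\sim\mathrm{Ber}(4\kappa)}\,\mathrm I(Y_i;Y_{\Xi\setminus\{i\}}\mid X)=\mathcal H(Y_i\mid X)-\mathcal H\big(Y_i\mid X_i,(O_j)_{j\ne i}\big).$$

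Here $O_j$ records $X_j$, whether $j\in\Xi$, and also $Y_j$ if $j\in\Xi$.

Replace $O_j$ by $X_j(\ell_{k+200})$, one $j$ at a time. Let $O$ collect the other conditioning variables, and put $f(\ell)=\mathrm I(X_j(\ell);Y_i\mid O)$. Then

$$\mathrm I(O_j;Y_i\mid O)=f(\ell_k)+4\kappa\big(f(\ell_k^*)-f(\ell_k)\big)\le f(\ell_{k+200}).$$

The inequality follows from Lemma 3 with $\Lambda=c$, since $4\cdot64c\le200$. No replacement increases the conditional entropy, and so

$$\sum_{j\ne i}w^k_{ij}\le T_i\big([\ell_k,\ell_k^*],[\ell_k,\ell_{k+200}]\big).\tag{10}$$

**Step 2: grouping the steps.** Let $J_n=[nc,(n+1)c]$ for $n\in\mathbb Z$. If $nc\le\ell_k<(n+1)c$, both intervals in (10) lie in $J_n\cup J_{n+1}$. By Lemma 3, we may replace the first interval by $J_{n-1}$ or by $J_{n+2}$ at the cost of a factor $2^{18}$. The second intervals cover almost every point at most $200$ times. Hence, for either $J\in\{J_{n-1},J_{n+2}\}$,

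$$\sum_{k:\ nc\le\ell_k<(n+1)c}\ \sum_{i\ne j}w^k_{ij}\lesssim\sum_iT_i(J,J_n\cup J_{n+1}).\tag{11}$$

Write $J=[u,u']$, $V=X(u)$ and $V'=X(u')$. The chain rule and the Markov property give

$$\sum_i\mathcal H(V_i'\mid V_i,V'_{-i})\le\mathcal H(V'\mid V)\le\sum_i\mathcal H(V'_i\mid V).\tag{12}$$

We also have

$$\mathcal H(V'\mid V)=\mathcal H(V')-\mathcal H(V)+\sum_i\mathcal H(V_i\mid V_i').$$

The one-coordinate version of this identity holds as well, with or without conditioning on $Z_{-i}$.

**Step 3: total correlation.** Take $J=J_{n+2}$, and enlarge the second interval in (11) to $[-\infty,u]$. By (12), the sum on the right of (11) is at most

$$\sum_i\big[\mathcal H(V_i'\mid V_i)-\mathcal H(V_i'\mid V)\big]\le\sum_i\mathcal H(V_i'\mid V_i)-\mathcal H(V'\mid V)=\mathcal C(V')-\mathcal C(V).$$

The sum over $n\in\mathbb Z$ telescopes to $\mathcal C(Z)$.

**Step 4: dual total correlation.** Take $J=J_{n-1}$, and enlarge the second interval to $[u',\infty]$. By (12), the sum on the right of (11) is at most

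$$\sum_i\big[\mathcal H(V_i'\mid V_i,V'_{-i})-\mathcal H(V_i'\mid V_i,Z_{-i})\big]\le b(u')-b(u),$$

where $b(\ell)=\mathcal H(X(\ell))-\sum_i\mathcal H(X_i(\ell)\mid Z_{-i})$. Since $b(-\infty)=0$ and $b(\infty)=\mathcal B(Z)$, the sum over $n$ telescopes to $\mathcal B(Z)$.

**Step 5: masking.** Let $\psi_i(v)=\mathbb E_{A\sim\mathrm{Ber}(v)}\mathrm I(Z_i;Z_{A\setminus\{i\}})$. Then

$$\sum_i\psi_i'(v)=\sum_{i\ne j}\mathbb E_A\,\mathrm I(Z_i;Z_j\mid Z_{A\setminus\{i,j\}})=v^{-2}\,\mathcal I(\log(1/v)).$$

For masking, the right side of (10) equals

$$\tfrac12p_k(1-p_k)\big(\psi_i(p_{k+200})-\psi_i(p_k)\big).$$

For $v\in[p_k,p_{k+200}]$, the log-odds of $v$ and $p_k$ differ by at most $c$, so $\frac12p_k(1-p_k)\le v(1-v)$. Therefore

$$\sum_k\sum_{i\ne j}w^k_{ij}\le200\int_0^1v(1-v)\sum_i\psi_i'(v)\,dv=200\int_0^\infty(1-e^{-t})\,\mathcal I(t)\,dt\le200\,\mathcal D.\qquad∎$$

### C.3 Proof of Theorem 3

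For the upper bound, take $R=1$ and let every $G_k$ be the matching formed by the pairs. Different pairs are independent, so $\mathcal D_R(q;\mathbf G)=0$ and Theorem 1 applies.

For the lower bound, note that the pairs evolve independently under the factorized sampler. Its initialization is a factorized step from the level $p_{-1}=0$. We show that the correlation of each output pair falls short of $1/2$ by at least $3/(8(N+1))$.

**Masking.** The two tokens are revealed in the same step with probability $\sum_{k=-1}^{N-1}(p_{k+1}-p_k)^2\ge1/(N+1)$. In that case they are independent, and otherwise they have the correct law. The deficit is thus at least $1/(2(N+1))$.

**Uniform noise.** At level $p$, the true correlation is $p^2/2$. Let $e_k$ be $p_k^2/2$ minus the sampler's correlation at that level, so $e_{-1}=0$.

For one step, put $\vartheta=p_k/p_{k+1}$, $\gamma=p_{k+1}^2/2$ and $\sigma=x_1x_2$. The true reverse transition from $x$ to $y$ is proportional to

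$$(1+\gamma y_1y_2)(1+\vartheta x_1y_1)(1+\vartheta x_2y_2).$$

It follows that

$$\mathbb E[y_i\mid x]=x_i\alpha_\sigma,\qquad \alpha_\sigma=\frac{\vartheta(1+\gamma\sigma)}{1+\gamma\vartheta^2\sigma},\qquad \operatorname{Cov}(y_1,y_2\mid x)=\frac{\gamma(1-\vartheta^2)^2}{(1+\gamma\vartheta^2\sigma)^2}.$$

Under the factorized step, $y_1y_2$ has conditional mean $\sigma\alpha_\sigma^2$. This is affine in $\sigma\in\{\pm1\}$, with slope $(\alpha_+^2+\alpha_-^2)/2$. Under the true law, $\sigma$ has probabilities $(1+\gamma\vartheta^2\sigma)/2$, so the mean covariance is at least $\gamma(1-\vartheta^2)^2$. By induction, $e_k\ge0$ and

$$e_{k+1}\ge\alpha_+\alpha_-\,e_k+\gamma(1-\vartheta^2)^2.$$

Let $g(p)=p^2/(1-p^4/4)\ge p^2$. Then $\alpha_+\alpha_-=g(p_k)/g(p_{k+1})$, and therefore

$$g(p_{k+1})e_{k+1}\ge g(p_k)e_k+\tfrac12(p_{k+1}^2-p_k^2)^2.$$

Sum over the $N+1$ steps. Cauchy–Schwarz and $g(1)=4/3$ give $e_N\ge3/(8(N+1))$.

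**Conclusion.** By Pinsker's inequality applied to $z_1z_2$, a correlation deficit $e$ costs at least $e^2/2$ in KL divergence. Adding over the $d/2$ pairs gives at least $9d/(256(N+1)^2)$, which exceeds the stated bound. ∎

## D Proofs of the main lemmas

### D.1 Proof of Lemma 1

Let $V=[d]$ and $\lambda=2\kappa/\theta\le3\kappa$, so that $\mu=(1-\theta)\lambda$.

**The set $\Delta$.** For stable $I$, define

$$\mathbb P(\Delta=I)=\frac{(\theta\lambda)^{|I|}\,\Phi_{V\setminus\mathcal N[I]}(\lambda)}{\Phi_V(\mu)}.$$

These numbers are positive by Lemma 4. They sum to one by (4) with $y\equiv\theta$.

Suppose $j\notin I$ and $I\cup\{j\}$ is stable, and let $U=V\setminus\mathcal N[I]$. By (5),

$$\frac{\mathbb P(\Delta=I\cup\{j\})}{\mathbb P(\Delta=I)}=2\kappa\,\frac{\Phi_{U\setminus\mathcal N[j]}(\lambda)}{\Phi_U(\lambda)}\le4\kappa.$$

This proves part 1.

For $T\subseteq V$, apply (4) with $y=1$ on $T$ and $y=\theta$ elsewhere. This gives

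$$\mathbb P(T\subseteq A\cup\Delta)=\mathbb E\,\theta^{|T\setminus\Delta|}=\theta^{|T|}\,\frac{\Phi_{V\setminus T}(\mu)}{\Phi_V(\mu)}.\tag{13}$$

**The set $\Gamma$.** Take a Poisson process on the pyramids whose support has at least two vertices, with intensity $\mu^{|\sigma|}/|\sigma|$ at $\sigma$. Let $\Gamma$ be the union of the supports of its points.

By (6), the sum of $\mu^{|\sigma|}/|\sigma|$ over all pyramids meeting $T$ is $\log\Phi_{V\setminus T}(\mu)-\log\Phi_V(\mu)$. The pyramids supported on one given vertex contribute $\sum_{n\ge1}\mu^n/n=-\log(1-\mu)$. Removing these gives

$$\mathbb P(T\cap\Gamma=\emptyset)=\frac{\Phi_V(\mu)}{\Phi_{V\setminus T}(\mu)}\,(1-\mu)^{-|T|}.\tag{14}$$

**Cancellation.** Since $\Gamma$ is independent of $(A,\Delta)$, we may multiply (13) and (14):

$$\mathbb P\big(T\subseteq(A\cup\Delta)\setminus\Gamma\big)=\Big(\frac\theta{1-\mu}\Big)^{|T|}\qquad\text{for every }T.$$

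By inclusion–exclusion, these probabilities determine the law of the set. This proves part 2.

**Exact sampling.** We use the branching process from the proof of Lemma 4. By (7),

$$B_{\mathcal N[i]}(\sigma)\ge\tfrac12(3\kappa)^{|\sigma|}.$$

To sample $\Gamma$, run a $\mathrm{Poisson}(1)$ number of independent copies from $\mathcal N[i]$, for each $i$. Discard an outcome $\sigma$ unless prepending $\{i\}$ gives a pyramid with at least two vertices in its support. Keep that pyramid with probability

$$\frac{\mu^{|\sigma|+1}}{(|\sigma|+1)\,B_{\mathcal N[i]}(\sigma)}\le2\mu\le1.$$

By Poisson thinning, the retained pyramids have the required intensities.

To sample $\Delta$, decide the vertices in order. Suppose $\Delta\cap[i-1]=I$, and let $U=V\setminus\mathcal N[I]$. If $i\notin U$, exclude $i$. Otherwise, put $a_j=\lambda$ for $j<i$ and $a_j=\mu$ for $j\ge i$. Summing out the undecided vertices by (4), and then using (5), gives

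$$\mathbb P\big(i\in\Delta\mid\Delta\cap[i-1]=I\big)=2\kappa\,\frac{\Phi_{U\setminus\mathcal N[i]}(a)}{\Phi_U(a)}=2\kappa\sum_{\sigma\text{ from }\mathcal N[i]\text{ in }U}a^\sigma .$$

Run the branching process once from $\mathcal N[i]$. If the outcome $\sigma$ is a chain in $U$, include $i$ with probability $2\kappa a^\sigma/B_{\mathcal N[i]}(\sigma)\le4\kappa$. Otherwise exclude $i$. This realizes the displayed probability exactly.

There are $O(d)$ runs in expectation. Each creates $O(1)$ vertices in expectation, and each vertex costs $O(R+1)$ operations. This proves part 3. ∎

### D.2 Proof of Lemma 2

**Validity.** Let $r\in\mathcal K$. Since $1-\theta\le\beta$, the constraints defining $\mathcal K$ give

$$\tfrac12\beta r_b\le P_r(b)\le\beta r_b\quad(b\ne x_i),\qquad P_r(x_i)\ge1-\beta\omega(r)\ge\tfrac12 .\tag{15}$$

So $P_r$ is a probability distribution.

**The true rates give the true posterior.** We use leave-one-out laws, as Dmitriev et al. (2026b) do. Let $\pi=\mathrm{Law}(X_i\mid X_{-i}=x_{-i})$ and $r=r_i(\cdot\mid x)$. Then

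$$r_b=\frac{\nu(x_i)\pi(b)}{\pi(x_i)},\qquad \omega(r)=\frac{\nu(x_i)}{\pi(x_i)}.$$

Since $\pi\ge(1-p)\nu=2\beta\nu$, we have $r\in\mathcal K$.

Let $\pi^*=\mathrm{Law}(Y_i\mid X_{-i}=x_{-i})$. From $\pi=\theta\pi^*+(1-\theta)\nu$ we get $\pi^*=(1+\beta)\pi-\beta\nu$. For $b\ne x_i$, Bayes' rule and $(1-\theta)(1+\beta)=\beta$ give

$$\mathbb P(Y_i=b\mid X=x)=\pi^*(b)(1-\theta)\,\omega(r)=P_r(b).$$

**Stability.** We may assume $\mathsf d(r,\widehat r_i)<\infty$. The Pythagorean inequality for information projection onto a convex set (Csiszár, 1975) holds equally for unnormalized vectors, by first-order optimality. It gives

$$\mathsf d(r,\widetilde r)\le\mathsf d(r,\widehat r_i)-\mathsf d(\widetilde r,\widehat r_i)\le\mathsf d(r,\widehat r_i).$$

It remains to show that $\mathsf{KL}(P_r\|P_{\widetilde r})\le6\beta\,\mathsf d(r,\widetilde r)$. We may assume $r\ne\widetilde r$.

Let $v=r-\widetilde r$ and $\varsigma=\sum_b v_b$. Take a point $u$ in the open segment between $\widetilde r$ and $r$, and put $Q=\sum_b v_b^2/u_b$. Cauchy–Schwarz gives $\varsigma^2\le\omega(u)Q$.

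Let $\delta=P_r-P_{\widetilde r}$. Then $\delta(b)=\beta\big(v_b-(1-\theta)\nu(b)\varsigma\big)$ for $b\ne x_i$, and $|\delta(x_i)|\le\beta|\varsigma|$. Using (15), $u\in\mathcal K$ and $\beta\le1/2$,

$$\sum_{b\ne x_i}\frac{\delta(b)^2}{P_u(b)}\le4\beta Q+4\beta^3\varsigma^2\sum_{b\ne x_i}\frac{\nu(b)^2}{u_b}\le4\beta Q+\frac{2\beta^2\varsigma^2}{\omega(u)}\le5\beta Q,$$

and

$$\frac{\delta(x_i)^2}{P_u(x_i)}\le2\beta^2\omega(u)Q\le\beta Q.$$

The map $u\mapsto P_u$ is affine. Integrating these bounds along the segment by (3) gives $\mathsf{KL}(P_r\|P_{\widetilde r})\le6\beta\,\mathsf d(r,\widetilde r)$. ∎
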